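\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\id}{id}
\newcommand{\R}{\mathbb R}
\newcommand{\step}[2]{\smallbreak\noindent\textbf{Step #1} \textit{(#2)}.}

\numberwithin{equation}{section}

\title[Gradient descent over Markov policies]{A sharp regularity threshold for local convergence of gradient descent over Markov policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{distribution steering, discrete-time, policy gradient, loss of derivatives}

\subjclass[2020]{49M05, 93C55, 90C40, 26E10}

\begin{document}

\begin{abstract}
We analyze the synthetic gradient method, a descent over Markov policies that was proposed as a heuristic for discrete-time distribution steering and that differentiates the policy at every iteration. We consider deterministic systems with unconstrained controls and sufficiently regular data, near a nondegenerate solution with invertible closed-loop flow. The method converges linearly when the initial error is small in the norm $\sup_j e^{-\kappa j^2}\|D^j\cdot\|_\infty$ with $\kappa<\kappa_*=\frac{T}{2(T-1)}\log\frac1\rho$, where $T\ge2$ is the horizon and $\rho$ is the linearized rate. For a positive continuous initial density and small steps, and under a coupling condition, this constant is optimal: for $\kappa>\kappa_*$, arbitrarily small initial errors produce a discontinuous policy in finitely many iterations. We also prove local convergence in a norm of finite order when the policy Jacobians are frozen, and a continuous-time version of the convergence theorem.
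\end{abstract}

\maketitle

\section{Introduction}
In distribution steering, one looks for a feedback law that carries a random initial state to a prescribed distribution. Dom\'inguez Corella and Gonz\'alez-S\'anchez \cite{DG} pose this task for the system $x_{t+1}=f_t(x_t,\varphi_t(x_t))$ as the minimization of
\[
\frac12\,\mathbb E|x_T-\mathfrak t(x_0)|^2
\]
over Markov policies $\varphi=\{\varphi_t\}_{t=0}^{T-1}$, where $\mathfrak t$ is a transport map. From a first-order condition they obtain a \textit{synthetic gradient} $\nabla\mathcal J(\varphi)$, and they propose the iteration $\varphi^{k+1}=\varphi^k-\alpha\nabla\mathcal J(\varphi^k)$ as a heuristic. Its convergence is checked there in a one-step example.
\smallbreak
For $T\ge2$ there is a basic obstacle. The gradient involves the derivative of the policy, so an estimate for $\varphi^{k+1}$ requires an estimate of higher order for $\varphi^k$. The obstacle is not specific to steering. Reisinger, Stockinger and Zhang met it for gradient descent over feedback laws in deterministic continuous-time control, and remarked that ``it is unclear how to close this norm gap'' \cite[Section 2.2]{RSZ}.
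\smallbreak
In this paper, we close the gap locally and determine how much regularity this takes. We assume that controls are unconstrained, that the data are sufficiently regular, and that there is a nondegenerate solution $\hat\varphi$ with invertible closed-loop flow. The dynamics may be nonlinear and underactuated, and running costs are allowed. Let $\rho<1$ be the rate of the linearized iteration, and set
\[
\|F\|_\kappa:=\sup_{j\ge0}e^{-\kappa j^2}\|D^jF\|_\infty,\qquad \kappa_*:=\frac{T}{2(T-1)}\log\frac1\rho .
\]
If $\kappa<\kappa_*$, the unmodified method converges linearly from a whole $\|\cdot\|_\kappa$-neighborhood of $\hat\varphi$ (Theorem \ref{Conv}). If $\kappa>\kappa_*$, every such neighborhood contains a smooth policy from which the method reaches a discontinuous one (Theorem \ref{Break}). The second result needs a positive continuous initial density, a small step and a coupling condition. It already applies to the translation of a Gaussian by the system $x_{t+1}=x_t+u_t$. In such problems no $C^r$-neighborhood of the solution is a basin of convergence. Reducing the step does not help, since $\kappa_*\to0$ as $\alpha\to0$.
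\smallbreak
The value of $\kappa_*$ has the following informal explanation. At iteration $k$, an oscillation of frequency $\xi$ passes from stage $t+1$ to stage $t$ with a gain of order $\rho^k|\xi|$. Because the target depends on $x_0$, it then returns from stage $0$ to stage $T-1$, with a gain of order one. The total gain along this cycle is
\[
\prod_{k\ge0}\max\{1,\rho^k|\xi|\}^{(T-1)/T}\approx\exp\Big(\frac{\log^2|\xi|}{4\kappa_*}\Big),
\]
whereas an oscillation of unit $\|\cdot\|_\kappa$-norm has amplitude about $\exp(-\log^2|\xi|/4\kappa)$.
\smallbreak
Our estimates have two further consequences. If the policy Jacobians are frozen in the gradient, closeness of finitely many derivatives suffices (Theorem \ref{Frozen}). Moreover, the continuous-time iteration singled out in \cite{RSZ} converges locally, under analogous hypotheses, for $\kappa<\frac12\log\frac1\rho$ (Theorem \ref{Cont}).
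\smallbreak
The synthetic gradient is a nonparametric counterpart of the deterministic policy gradient \cite{Silver}. Convergence results for parametrized policies, where no derivatives are lost, include \cite{Fazel} for the linear-quadratic regulator and \cite{BV} for a distribution-matching objective. The closest nonparametric result we know is \cite{RSZ}. There the gradient is replaced by a direction free of policy derivatives, which is shown to converge linearly under structural conditions. Theorem \ref{Frozen} is in that spirit. Bartlett, Evans and Long \cite{BEL} proved that least squares over compositions of near-identity maps has no suboptimal critical points in function space. Our first example is a problem of this type, and it shows that the functional gradient iteration can nevertheless break down.
\smallbreak
Several ideas in the proofs are classical. Decay of low norms is played against growth of high norms as in \cite{Moser}, although we use neither smoothing nor Newton steps. The calculus of log-convex derivative bounds comes from the theory of ultradifferentiable maps; see, e.g., \cite{Komatsu}. Ill-posed evolutions can have global solutions for small, very regular data; see \cite{DR}. The instability argument uses oscillatory approximate solutions, in the tradition of \cite{Lax,Grenier}.
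\smallbreak
After fixing notation, we state the results and work out two examples in Section 2. Section 3 contains the proofs.
\smallbreak
{\sc Notation.} We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\|\cdot\|$ for the induced norm of a linear or multilinear map, and $a_+=\max\{a,0\}$. For a smooth map $F$,
\[
|F|_j:=\sup_x\|D^jF(x)\|,\qquad \|F\|_{C^r}:=\max_{0\le j\le r}|F|_j,\qquad \|F\|_\kappa:=\sup_{j\ge0}e^{-\kappa j^2}|F|_j .
\]
For policies, we also take the supremum over time. We say that $F$ has \textit{order zero} if
\[
\sup_{j\ge1}e^{-\kappa j^2}|F|_j<\infty\qquad\forall\kappa>0.
\]
This covers affine maps and, more generally, maps with analytic or Gevrey bounds $|F|_j\le C^j(j!)^s$ for $j\ge1$. The constants $c,C>0$ may change from line to line.

\section{Problem formulation and results}

\subsection{The model}
Let $T\ge2$, and let $x_0$ be a random vector in $\R^n$ with law $\mu$. For $t\in\{0,\dots,T-1\}$, we are given smooth dynamics $f_t:\R^n\times\R^m\to\R^n$ and smooth running costs $L_t:\R^n\times\R^m\to[0,\infty)$. A Markov policy $\varphi=\{\varphi_t\}_{t=0}^{T-1}$, with $\varphi_t:\R^n\to\R^m$, generates the states $x_{t+1}=f_t(x_t,\varphi_t(x_t))$. Given a smooth map $\mathfrak t:\R^n\to\R^n$, its cost is
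\[
\mathcal J(\varphi):=\mathbb E\Big[\sum_{t=0}^{T-1}L_t\big(x_t,\varphi_t(x_t)\big)+\frac12|x_T-\mathfrak t(x_0)|^2\Big].
\]
For $v=(v_0,\dots,v_{T-1})\in(\R^m)^T$, let $X^\varphi_t(x,v)$ and $\mathcal C^\varphi(x,v)$ be the state at time $t$ and the total cost when $x_0=x$ and the controls $\varphi_t(x_t)+v_t$ are applied. We abbreviate $X_t^\varphi(x):=X_t^\varphi(x,0)$. For smooth $\varphi$, define
\begin{equation}\label{grad}
g_t^\varphi(x):=\nabla_{v_t}\mathcal C^\varphi(x,0),\qquad [\nabla\mathcal J(\varphi)]_t(y):=\mathbb E\big[g_t^\varphi(x_0)\,\big|\,X_t^\varphi(x_0)=y\big].
\end{equation}
When all $L_t$ vanish, the chain rule shows that this is the synthetic gradient of \cite{DG}. We study the iteration
\begin{equation}\label{iter}
\varphi^{k+1}=\varphi^k-\alpha\nabla\mathcal J(\varphi^k),\qquad \alpha>0.
\end{equation}
A smooth policy is \textit{regular} if $X_0^\varphi,\dots,X_{T-1}^\varphi$ are diffeomorphisms of $\R^n$. For such a policy, we always use the version $g_t^\varphi\circ(X_t^\varphi)^{-1}$ of the conditional expectation. It is the only continuous version when $\mu$ has full support.
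\smallbreak
Fix a policy $\hat\varphi$, and write $\hat X_t:=X_t^{\hat\varphi}$, $\hat{\mathcal C}:=\mathcal C^{\hat\varphi}$ and $S(x):=\nabla_v^2\hat{\mathcal C}(x,0)$. The $m\times m$ blocks of $S$ are denoted by $S_{ts}$. Our hypotheses are the following.
\begin{itemize}
\item[(H1)] The maps $f_t$, $\mathfrak t$ and $\hat\varphi_t$ have order zero. The policy $\hat\varphi$ is regular, and $\hat X_0^{-1},\dots,\hat X_{T-1}^{-1}$ are Lipschitz.
\item[(H2)] There is $\lambda_0>0$ such that one of the following holds.
\begin{itemize}
\item[(a)] \textit{Exact steering.} All $L_t$ vanish, $\hat X_T=\mathfrak t$, and $\partial_v\hat X_T(x,0)\,\partial_v\hat X_T(x,0)^\top\ge\lambda_0I$ for all $x$.
\item[(b)] \textit{Second-order sufficiency.} We have $\nabla_v\hat{\mathcal C}(x,0)=0$ and $S(x)\ge\lambda_0I$ for all $x$, and $\nabla_v\hat{\mathcal C}$ has order zero on $\R^n\times\{|v|<1\}$.
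\end{itemize}
\end{itemize}
The matrix in (a) is the controllability Gramian of the linearized closed-loop system. The last requirement in (b) holds for linear-quadratic problems with affine $\mathfrak t$ and $\hat\varphi$. It also holds if each $\nabla L_t$ has order zero and the maps $\nabla L_t(\cdot,\hat\varphi_t(\cdot))$ and $\hat X_T-\mathfrak t$ are bounded.
\smallbreak
In both cases, $S$ is bounded and its nonzero eigenvalues are at least $\lambda_0$. Set
\[
\rho:=\sup\big\{|1-\alpha\lambda|:\ \lambda\ne0\text{ is an eigenvalue of some }S(x)\big\},\qquad
\kappa_*:=\frac{T}{2(T-1)}\log\frac1\rho ,
\]
with $\kappa_*=\infty$ if $\rho=0$. Note that $\rho<1$ whenever $\alpha\sup_x\|S(x)\|<2$.

\subsection{Convergence below the threshold}
\begin{theorem}\label{Conv}
Assume {\rm(H1)}, {\rm(H2)} and $\rho<1$. Let $0<\kappa<\kappa_*$, $\bar\rho\in(\rho,1)$ and $r\in\mathbb N$. There exist $\varepsilon_0,C>0$ such that, if $\|\varphi^0-\hat\varphi\|_\kappa\le\varepsilon_0$, then all iterates of \eqref{iter} are regular and, for some policy $\varphi^\infty$,
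\begin{equation}\label{rate}
\|\varphi^k-\varphi^\infty\|_{C^r}\le C\bar\rho^{\,k},\qquad \mathcal J(\varphi^k)\le\mathcal J(\hat\varphi)+C\bar\rho^{\,2k}\qquad\forall k\ge0.
\end{equation}
In case {\rm(a)}, $X_T^{\varphi^\infty}=\mathfrak t$, so $\varphi^\infty$ steers $\mu$ exactly to $\mathfrak t_\#\mu$. In case {\rm(b)}, $\varphi^\infty=\hat\varphi$.
\end{theorem}

\subsection{Breakdown above the threshold}
Let $\lambda(x)$ be the smallest positive eigenvalue of $S(x)$, and let $B_t(x):=\partial_uf_t\big(\hat X_t(x),\hat\varphi_t(\hat X_t(x))\big)$. We call $x$ \textit{coupled} if $S(x)$ has an eigenvector $\gamma=(\gamma_0,\dots,\gamma_{T-1})$ for $\lambda(x)$ such that
\[
B_0(x)S_{0,T-1}(x)\gamma_{T-1}\ne0\qquad\text{and}\qquad B_t(x)\gamma_t\neq0\quad\forall t\in\{1,\dots,T-2\}.
\]
In case (a), every point is coupled if $m=n$ and the matrices $B_t(x)$ and $D\mathfrak t(x)$ are invertible. Indeed, each $\partial_{v_t}\hat X_T=D\mathfrak t\,(D\hat X_{t+1})^{-1}B_t$ is then invertible, and $S=\partial_v\hat X_T^\top\partial_v\hat X_T$.

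\begin{theorem}\label{Break}
Assume {\rm(H1)}, {\rm(H2)} and the following.
\begin{itemize}
\item[(i)] The law $\mu$ has a positive continuous density.
\item[(ii)] The step satisfies $\alpha\sup_x\|S(x)\|<1$.
\item[(iii)] The infimum of $\lambda(x)$ over the coupled points equals its infimum over $\R^n$.
\end{itemize}
Then, for all $\kappa>\kappa_*$ and $\varepsilon_0>0$, there exist $K\in\mathbb N$ and a policy $\varphi^0$ with $\|\varphi^0-\hat\varphi\|_\kappa\le\varepsilon_0$ such that
\begin{enumerate}
\item[(a)] $\varphi^0,\dots,\varphi^{K-1}$ are regular and $\varphi^K$ is smooth;
\item[(b)] $\varphi^{K+1}_{T-1}$ jumps across a hypersurface, and none of its versions is continuous.
\end{enumerate}
\end{theorem}
The next gradient would differentiate $\varphi_{T-1}^{K+1}$, so it is not classically defined. We make no claim about continuations based on almost-everywhere derivatives, nor about the endpoint $\kappa=\kappa_*$. Since $\|\cdot\|_\kappa$ dominates every $C^r$ norm, under these assumptions Theorem \ref{Conv} fails if closeness is measured with finitely many derivatives.

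\subsection{Frozen Jacobians}
By the chain rule, $g_t^\varphi(x)$ depends on $\varphi$ only through the values $\varphi_s(X_s^\varphi(x))$ and the Jacobians $D\varphi_s(X_s^\varphi(x))$. The \textit{frozen iteration} is \eqref{iter} with $D\varphi^k_s(X_s^{\varphi^k}(x))$ replaced by $D\varphi^0_s(X_s^{\varphi^k}(x))$.

\begin{theorem}\label{Frozen}
Assume {\rm(H1)}, {\rm(H2)} and $\rho<1$. Given $\bar\rho\in(\rho,1)$ and $r\in\mathbb N$, there exist $r'\in\mathbb N$ and $\varepsilon_0>0$ such that the conclusions of Theorem \ref{Conv} hold for the frozen iteration whenever $\varphi^0$ is smooth and $\|\varphi^0-\hat\varphi\|_{C^{r'}}\le\varepsilon_0$.
\end{theorem}

\subsection{Continuous time}
Consider now $\dot x_t=f_t(x_t,\varphi_t(x_t))$ on $[0,1]$, with cost $\int_0^1L_t(x_t,\varphi_t(x_t))\,dt+\mathsf L(x_1)$. All maps are smooth in the state and the control, and these derivatives are jointly continuous with time. Let $\mathcal V_t^\varphi(x)$ be the cost-to-go, and let $\mathsf H_t(x,u,p):=\langle p,f_t(x,u)\rangle+L_t(x,u)$. The iteration discussed in \cite[(2.16)]{RSZ} is
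\begin{equation}\label{citer}
\varphi_t^{k+1}(x)=\varphi_t^k(x)-\alpha\nabla_u\mathsf H_t\big(x,\varphi_t^k(x),\nabla\mathcal V_t^{\varphi^k}(x)\big).
\end{equation}

\begin{theorem}\label{Cont}
Let $\hat\varphi$ be a fixed point of \eqref{citer}, and suppose that
\begin{itemize}
\item[(i)] $\mathsf L$ has order zero, and $(x,v)\mapsto(f_t,L_t)(x,\hat\varphi_t(x)+v)$ has order zero on $\R^n\times\{|v|<1\}$, uniformly in $t$;
\item[(ii)] $\rho:=\sup_{t,x}\big\|I-\alpha\nabla_u^2\mathsf H_t\big(x,\hat\varphi_t(x),\nabla\mathcal V_t^{\hat\varphi}(x)\big)\big\|<1$.
\end{itemize}
Let $0<\kappa<\frac12\log\frac1\rho$, $\bar\rho\in(\rho,1)$ and $r\in\mathbb N$. If $\|\varphi^0-\hat\varphi\|_\kappa$ is small enough, then all iterates are well defined and $\|\varphi^k-\hat\varphi\|_{C^r}\le C\bar\rho^{\,k}$.
\end{theorem}
We do not claim that the constant $\frac12\log\frac1\rho$ is optimal.

\subsection{Two examples}
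In both examples $\mu$ is a nondegenerate Gaussian, $z$ is a fixed vector, and all the hypotheses of Theorems \ref{Conv} and \ref{Break} hold.

\subsubsection{Translating a Gaussian}
Let $f_t(x,u)=x+u$, $L_t=0$ and $\mathfrak t(x)=x-z$. The policy $\hat\varphi_t=-z/T$ satisfies (H2)(a), and every block of $S$ equals $I$. For $\alpha<1/T$, the threshold is
\[
\kappa_*=\frac{T}{2(T-1)}\log\frac1{1-\alpha T}.
\]
If instead $L_t=\frac\beta2|u|^2$ with $\beta>0$, then $\hat\varphi_t=-z/(T+\beta)$ satisfies (H2)(b). The smallest eigenvalue is $\beta$, with eigenspace $\{\gamma:\sum_t\gamma_t=0\}$, so every point is coupled. For $\alpha<1/(T+\beta)$, the same formula holds with $1-\alpha\beta$ in place of $1-\alpha T$.

\subsubsection{An underactuated pendulum}
Let $T=2$, $L_t=0$, $x=(p,q)\in\R^2$, $u\in\R$, and
\[
f_t(x,u)=(p+q,\ q+\sin p+u),\qquad \mathfrak t(x)=(p+2q,\ q)+z.
\]
The policy $\hat\varphi_0=z_1-\sin p$, $\hat\varphi_1=z_2-z_1-\sin p$ satisfies (H2)(a), and $S=\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$. The eigenvectors of $S$ have no zero entry, so every point is coupled. For $\alpha<2/(3+\sqrt5)$, we get $\kappa_*=-\log\big(1-\alpha(3-\sqrt5)/2\big)$.

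\section{Proofs}

\subsection{Derivative estimates}
Fa\`a di Bruno's formula reads
\begin{equation}\label{FdB}
D^j(F\circ Y)=\sum_\pi D^{|\pi|}F(Y)\big[D^{|b|}Y\big]_{b\in\pi},
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,j\}$ into blocks $b$. There are at most $j^j$ of them. Similarly, differentiating $D(Y^{-1})=(DY)^{-1}\circ Y^{-1}$ repeatedly expresses $D^j(Y^{-1})$ as a sum of at most $(3j)^j$ terms. Each has at most $2j$ factors $(DY)^{-1}$, together with factors $D^iY$, $i\ge2$, such that $\sum(i-1)=j-1$.

It follows that order zero is preserved by composition, by products of bounded maps, and by inversion of diffeomorphisms with Lipschitz inverse. Moreover, if $Y$ has order zero,
\begin{equation}\label{transfer}
\|F\circ Y\|_{\kappa'}\le C\|F\|_\kappa\qquad\text{whenever }\kappa<\kappa'.
\end{equation}
We also use the Landau--Kolmogorov inequality \cite{Kolmogorov}, which extends to $\R^n$ by restriction to lines:
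\begin{equation}\label{LK}
|F|_j\le C_l|F|_0^{1-j/l}|F|_l^{j/l},\qquad 0\le j\le l.
\end{equation}

To iterate indefinitely, we need more precise bounds. Given $\kappa>0$, call $N=\{N(j)\}_{j\ge1}$ a \textit{weight} if $N(j)e^{-\kappa j^2}$ is log-convex, nondecreasing and at least $1$. If the integers $a_0,\dots,a_q\ge0$ add up to $j-1$, and $\ell:=j-1-\max_ia_i$, then
\begin{equation}\label{convex}
\prod_{i=0}^qN(a_i+1)\le N(1)^qN(j)\,e^{-\kappa(j-1)\ell}.
\end{equation}
Indeed, $a\mapsto N(a+1)e^{-\kappa a^2}$ is log-convex, and $\sum a_i^2\le(j-1)(j-1-\ell)$.

\begin{lemma}\label{Calc}
Let $C,\Lambda\ge1$, let $N$ be a weight with $N(1)\le C$, and suppose that $|Y|_1\le\Lambda$ and $|Y|_i,|F|_i\le CN(i)$ for $i\ge1$. There is $C'$, depending only on $\kappa$ and $C$, such that the following hold for all $j\ge1$.
\begin{enumerate}
\item[(a)] If $\Lambda^i|F|_i\le CN(i)$ for $i\ge1$, then $|F\circ Y|_j\le C'N(j)$.
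\item[(b)] If $Y$ is a diffeomorphism and $|Y^{-1}|_1\le\Lambda\le e^{\kappa/4}$, then $|F\circ Y^{-1}|_j\le C'\Lambda^jN(j)$.
\item[(c)] If $H$ is matrix valued and $|H|_{i-1}\le CN(i)$ for $i\ge1$, then $|H^\top F|_j\le|H|_j|F|_0+C'jN(j)$.
\end{enumerate}
The conclusions at order $j$ use the hypotheses only for $i\le j$. In {\rm(a)}, the bounds on $F$ are needed only on the range of $Y$.
\end{lemma}

\begin{proof}
Consider a partition with $p$ blocks, of which $b_1,\dots,b_q$ are not singletons. Put $a_0=p-1$ and $a_i=|b_i|-1$, and define $\ell$ as in \eqref{convex}. Then $q\le\ell+1$. Either $p=j-\ell$ or some block has $j-\ell$ elements, so at most $2j^{2\ell}$ partitions share a given $\ell$. Those with $\ell=0$ give the terms $D^jF(Y)[DY,\dots,DY]$ and $DF(Y)D^jY$ in \eqref{FdB}. By \eqref{convex}, the others contribute at most
\[
\zeta_jN(j)\max_{1\le p<j}\frac{\Lambda^p|F|_p}{N(p)},\qquad \zeta_j:=\sum_{\ell=1}^j2j^{2\ell}C^{2\ell+2}e^{-\kappa(j-1)\ell}=O(j^2e^{-\kappa j}).
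\]
This proves (a).

For (b), apply the same expansion to $F=(F\circ Y^{-1})\circ Y$ and solve for the highest derivative of $F\circ Y^{-1}$. The numbers $h_j:=|F\circ Y^{-1}|_j/(\Lambda^jN(j))$ satisfy
\[
h_1\le C,\qquad h_j\le C+\Lambda C^3+\zeta_j\Lambda^{2j}\max_{p<j}h_p.
\]
They are bounded because $\zeta_je^{\kappa j/2}\to0$.

For (c), use Leibniz's rule. By \eqref{convex}, the term with $i\ge1$ derivatives on $F$ is at most $j^{\ell+1}C^3N(j)e^{-\kappa(j-1)\ell}$, where $\ell=\min\{i-1,j-i\}$. These bounds add up to $O(j)N(j)$.
\end{proof}

\subsection{Proof of Theorem \ref{Conv}}\label{SecConv}
Throughout, $\theta:=(T-1)/T$.

\step{1}{A normal form}
For a smooth policy $\varphi$ and $t\le T-1$, set
\[
\psi_t:=(\varphi_t-\hat\varphi_t)\circ\hat X_t,\qquad Y_t:=\hat X_t^{-1}\circ X_t^\varphi,\qquad P_t(x,v):=\hat X_t^{-1}\big(\hat X_t(x,v)\big).
\]
The map $P_t$ depends only on $x,v_0,\dots,v_{t-1}$, and $P_t(x,0)=x$. The trajectories are determined recursively by
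\[
Y_t=P_t(\cdot,V),\qquad V_t:=\psi_t\circ Y_t,\qquad V=(V_0,\dots,V_{T-1}).
\]
In case (a), put $E(x,v):=\hat X_T(x,v)-\mathfrak t(x)$ and $Q:=\partial_vE$. In case (b), put $E:=\nabla_v\hat{\mathcal C}$ and $Q:=I$. In both cases $P_t$, $E$ and $Q$ have order zero for $|v|<1$, the map $Q$ is bounded, and
\[
\nabla_v\hat{\mathcal C}=Q^\top E,\qquad E(x,0)=0,\qquad S(x)=(Q^\top\partial_vE)(x,0).
\]
The matrix $W(x):=(\partial_vE\,Q^\top)(x,0)$ is symmetric, and its eigenvalues are the nonzero eigenvalues of $S(x)$. Hence $\|I-\alpha W(x)\|\le\rho$. We call $e:=E(\cdot,V)$ the \textit{residual}.

We have $\mathcal C^\varphi(x,w)=\hat{\mathcal C}(x,v)$, where $v_t=\psi_t(P_t(x,v))+w_t$. Differentiate at $w=0$, and let $\Delta$ be the strictly lower triangular block matrix with blocks $\Delta_{st}:=D\psi_s(Y_s)\,\partial_{v_t}P_s$. This gives $g_t^\varphi=H_t^\top e$, where $H_t$ is the $t$-th block column of $H:=Q(I-\Delta)^{-1}$. Equivalently,
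\begin{equation}\label{H}
H_t=Q_t+\sum_{s>t}H_s\,D\psi_s(Y_s)\,\partial_{v_t}P_s,
\end{equation}
with $Q$ and $\partial_vP_s$ evaluated at $(x,V(x))$.

If $\|\psi\|_{C^1}\le\delta$ with $\delta$ small, then $\|Y_t-\id\|_{C^1}\le C\delta$. The policy is then regular, and one iteration takes the form
\begin{equation}\label{normal}
\psi_t^+=\psi_t-\alpha G_t,\qquad G_t:=(H_t^\top e)\circ Y_t^{-1}.
\end{equation}
By \eqref{transfer}, after increasing $\kappa$ slightly, we may assume that $\|\psi^0\|_\kappa\le\varepsilon$ with $\varepsilon$ small.

\step{2}{Decay of the residual}
Suppose that $\|\psi\|_{C^1},\|\psi^+\|_{C^1}\le\delta$. We have $|Y_t^+-Y_t|\le C|V^+-V|$ and
\[
V_t^+-V_t=\psi_t^+(Y_t^+)-\psi_t^+(Y_t)-\alpha H_t^\top e.
\]
Since $H=Q(x,0)+O(\delta)$, it follows that $V^+-V=-\alpha Q(x,0)^\top e+O(\delta)|e|$. By the mean value formula,
\begin{equation}\label{decay}
e^+(x)=\big(I-\alpha W(x)\big)e(x)+O(\delta)|e(x)|\qquad\forall x\in\R^n.
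\end{equation}

\step{3}{A family of weights}
Fix $\kappa_1\in(\kappa,\kappa_*)$. Since $\rho e^{2\theta\kappa_1}<1$, there is $\rho_1>\rho$ such that, for all small $\tau>0$,
\begin{equation}\label{param}
\rho_1e^{\tau+2\theta\kappa_1}\le1,\qquad \rho_1e^{(r+4)\tau}<\bar\rho.
\end{equation}
Fix such a $\tau$. With $d$ ranging over real numbers, define
\begin{equation}\label{M}
M_t^k(j):=e^{\tau k(j-2)_+}\max_{0\le d\le d_{k,t}}e^{\kappa(j+d)^2-\kappa_1d^2},\qquad d_{k,t}:=\theta k+\frac{T-1-t}{T}.
\end{equation}
The number $d_{k,t}$ accounts for the derivatives lost by stage $t$ in $k$ iterations. Each $M_t^k$ is a weight, and it is nonincreasing in $t$. Maximizing over all $d$ gives
\begin{equation}\label{Mup}
M_t^k(j)\le\exp\Big(\tau k(j-2)_++\frac{\kappa\kappa_1}{\kappa_1-\kappa}\,j^2\Big).
\end{equation}
For given $k$ and $t$, consider the weights
\[
N(j):=M_0^k(j),\qquad N'(j):=M^k_{t+1}(j+1),\qquad N'':=\max\{N,\rho_1^kN'\},
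\]
with $N':=N$ if $t=T-1$. By \eqref{Mup}, their values at $j=1$ are bounded independently of $k$. Since $d_{k,0}\le d_{k,t+1}+1$, replacing $d$ by $(d-1)_+$ shows that $N(j)\le N'(j)\le N(j+1)$. We claim that
\begin{equation}\label{gain}
N''(j)\le Ce^{-\tau j}M_t^{k+1}(j).
\end{equation}
For $N$, this follows from $d_{k,0}\le d_{k+1,t}$. For $\rho_1^kN'$ and $t\le T-2$, note that $d\le d_{k,t+1}$ implies $d+1\le d_{k+1,t}$ and $2d+1\le2\theta k+3$. Therefore
\[
\rho_1^kN'(j)\le\big(\rho_1e^{\tau+2\theta\kappa_1}\big)^ke^{3\kappa_1}e^{-\tau(j-2)_+}M_t^{k+1}(j),
\]
and \eqref{param} gives the claim.

\step{4}{Estimate of the gradient}
Suppose that the $k$-th iterate satisfies
\begin{equation}\label{ind}
\|\psi^k\|_{C^1}\le\delta,\qquad |e^k|_0\le\rho_1^k|e^0|_0\le\rho_1^k,\qquad |\psi^k_s|_j\le M_s^k(j)\quad\forall s,\ \forall j\ge1.
\end{equation}
Write $F\preceq N$ if $|F|_j\le Ce^{c\delta j}N(j)$ for all $j\ge1$. Here $c$ is independent of $\delta$, and both constants are independent of $k$ and $\psi^0$. We apply Lemma \ref{Calc} with weights of the form $e^{c\delta j}N(j)$. By part (a), the relation $\preceq$ is preserved by products of bounded maps and by composition with an outer map of order zero. If $Y_s\preceq N$, it is also preserved by composition on the right with $Y_s$ or $Y_s^{-1}$, because we may take $\Lambda=e^{C\delta}$ in parts (a) and (b).

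Induction on $s$ gives $Y_s,V_s\preceq N$. Hence $e$, $Q(\cdot,V)$ and $\partial_vP_s(\cdot,V)$ are $\preceq N$. For $s>t$, we have $D\psi_s\circ Y_s\preceq N'$. Only these Jacobians enter $H_t$ in \eqref{H}, so $H_t\preceq N'$. Part (c) and the bound $|e^k|_0\le\rho_1^k$ yield $H_t^\top e\preceq N''$, and part (b) yields $G_t\preceq N''$.

We now fix $\delta$ so small that $c\delta\le\tau/2$ in this last relation, and that \eqref{decay} implies $|e^+|\le\rho_1|e|$. By \eqref{gain},
\begin{equation}\label{tame}
|\psi_t^k|_j+\alpha|G_t^k|_j\le C_1e^{-\tau j/2}M_t^{k+1}(j)\qquad\forall j\ge1.
\end{equation}

\step{5}{The induction}
Choose $J\ge2$ with $C_1e^{-\tau J/2}\le1$. Since $|e^0|_0\le C\varepsilon$, \eqref{ind} holds at $k=0$ for small $\varepsilon$. Suppose that it holds up to $k$. For $j\ge J$, \eqref{tame} gives $|\psi_t^{k+1}|_j\le M_t^{k+1}(j)$.

For the lower orders we interpolate. If $i\le k$, then $|G^i|_0\le C\varepsilon\rho_1^i$, while $|G^i|_{2J}\le Ce^{2J\tau i}$ by \eqref{tame} and \eqref{Mup}. Thus \eqref{LK} gives
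\[
|G^i|_j\le C\sqrt\varepsilon\,\big(\rho_1^{1/2}e^{2\tau}\big)^ie^{\tau i(j-2)_+},\qquad 0\le j\le J.
\]
As $\rho_1^{1/2}e^{2\tau}<1$, summing over $i$ gives $|\psi^{k+1}|_j\le C\sqrt\varepsilon\,e^{\tau k(j-2)_+}$ for $j\le J$. For $\varepsilon$ small, independently of $k$, the first and third conditions in \eqref{ind} therefore hold at $k+1$. The second follows from \eqref{decay}. We record that, for all $k\ge0$ and $j\ge1$,
\begin{equation}\label{orbit}
|\psi^k|_0\le C\varepsilon,\qquad\|\psi^k\|_{C^2}\le C\sqrt\varepsilon,\qquad|\psi^k|_j\le\exp\Big(\tau kj+\frac{\kappa\kappa_1}{\kappa_1-\kappa}j^2\Big).
\end{equation}

\step{6}{Conclusion}
By \eqref{LK}, $|G^k|_j\le C_l\rho_1^{k(1-j/l)}e^{\tau kj}$ for $j\le l$. Taking $l$ large and using \eqref{param}, we get $\|G^k\|_{C^r}\le C\bar\rho^{\,k}$. This proves the first estimate in \eqref{rate}. In case (a), $e^k=X_T^{\varphi^k}-\mathfrak t$, and the other assertions follow from \eqref{ind}. In case (b), $|V^k|\le C|e^k|$ and $|\hat{\mathcal C}(x,V^k)-\hat{\mathcal C}(x,0)|\le C|V^k|^2$, which gives them as well. \qed

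\subsection{Proof of Theorem \ref{Break}}
We keep the normal form \eqref{normal}. By (ii) and (iii), there is a coupled point whose eigenvalue $\lambda$ satisfies $\nu:=-\log(1-\alpha\lambda)<2\theta\kappa$. We translate this point to the origin and write $S=S(0)$. Choose $\kappa'\in(\nu/(2\theta),\kappa)$, and then $\eta>0$ so small that
\begin{equation}\label{eta}
\frac{(\nu+\eta)^2}{4\kappa'}<\theta\Big(\frac\nu2+\eta\Big).
\end{equation}
Let $\gamma$ be the eigenvector in the definition of a coupled point. Set $\gamma_0':=S_{0,T-1}\gamma_{T-1}$ and $\gamma'_t:=\gamma_t$ for $t\ge1$. For $t\le T-2$, let
\[
\tilde B_t:=\partial_{v_t}P_{t+1}(0,0)=D\hat X_{t+1}(0)^{-1}B_t(0).
\]
Since $\tilde B_t\gamma_t'\neq0$, there is a unit vector $\xi$ such that $c_t:=\alpha|\langle\xi,\tilde B_t\gamma_t'\rangle|>0$ for all $t\le T-2$. Put $c_{T-1}:=\alpha$.

Below, $K$ is a multiple of $4T$ that tends to infinity, and all estimates are uniform in $0\le k\le K$. A quantity is \textit{negligible} if it is $O(e^{-cK})$ for some $c>0$. A map is \textit{moderate} up to order $q\le5K$ if $|F|_j\le e^{o(K)j}$ for $1\le j\le q$. Maps of order zero are moderate. By \eqref{FdB} and the expansion of inverses, moderateness is preserved by composition, by products of bounded maps, and by inversion when the inverse is uniformly Lipschitz.

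\step{1}{A reference orbit}
Let $\varepsilon:=K^{-8}$, and let $\bar\psi^k$ be the orbit of the constant policy $\bar\psi^0:=\varepsilon\gamma/\lambda$. For large $K$, \eqref{orbit} applies to it with arbitrarily small values of the parameters $\kappa$ and $\tau$ appearing there. Hence
\[
|\bar\psi^k|_0=O(K^{-8}),\qquad\|\bar\psi^k\|_{C^2}=O(K^{-4}),
\]
and $\bar\psi^k$ is moderate up to order $5K$.

The vector $e_*:=\partial_vE(0,0)\gamma/\lambda$ satisfies $W(0)e_*=\lambda e_*$ and $Q(0,0)^\top e_*=\gamma$. Moreover, $\|I-\alpha W(0)\|=e^{-\nu}$ and $\bar e^0(x)=\varepsilon(e_*+O(\varepsilon+|x|))$. Iterating \eqref{decay} with $\delta=O(K^{-4})$, we obtain
\begin{equation}\label{back}
\bar e^k=\varepsilon e^{-\nu k}\big(e_*+O(K^{-3})\big),\qquad \bar g^k_t=\varepsilon e^{-\nu k}\big(\gamma_t+O(K^{-3})\big)\qquad\text{for }|x|\le2K^{-4}.
\end{equation}

\step{2}{Linearization and rescaling}
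Differentiate \eqref{normal} at $\bar\psi^k$ in a direction $w$, and denote variations by dots. Then
\begin{gather*}
\dot V=(I-\Delta)^{-1}(w_s\circ Y_s)_s,\qquad \dot H=(\dot Q+H\dot\Delta)(I-\Delta)^{-1},\\
\dot G_t\circ Y_t=H_t^\top\partial_vE\,\dot V+\dot H_t^\top e-Dg_t\,(DY_t)^{-1}\partial_vP_t\,\dot V .
\end{gather*}
Derivatives of $w$ enter only through the term $Dw_s(Y_s)\partial_{v_t}P_s$ of $\dot\Delta_{st}$. By triangularity, $Dw_s$ appears in $\dot G_t$ only when $s>t$. Along the reference orbit, $\Delta$, $e$ and $Dg_t$ are $O(K^{-4})$.

Set
\[
h:=\varepsilon e^{-(\nu+\eta)K},\qquad a_k:=\varepsilon e^{-\nu k}/h=e^{\nu(K-k)+\eta K}.
\]
We replace $\psi_t$, $P_t$, $E$ and $Q$ by $\psi_t(hx)/h$, $P_t(hx,hv)/h$, $E(hx,hv)/h$ and $Q(hx,hv)$. This preserves the form of \eqref{normal}. We use the rescaled variables from now on, except in Step 6. The linearized iteration is
\begin{equation}\label{lin}
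(\mathcal L_kw)_t=\sum_sA_{ts}\,w_s\circ\Theta_{st}+a_k\sum_{s>t}\Gamma_{ts}\big[Dw_s\circ\Theta_{st}\big],\qquad \Theta_{st}:=\bar Y^k_s\circ(\bar Y^k_t)^{-1}.
\end{equation}
On $\Omega:=\{|x|\le K^{-4}/h\}$, the coefficients are bounded and, by \eqref{back},
\begin{equation}\label{coef}
\begin{gathered}
D\Theta_{st}=I+O(K^{-4}),\qquad A_{T-1,0}=-\alpha S_{T-1,0}+O(K^{-3}),\\
\Gamma_{t,t+1}[M]=-\alpha\tilde B_t^\top M^\top\gamma_{t+1}+O(K^{-3})\|M\| .
\end{gathered}
\end{equation}
We call the terms containing $A_{T-1,0}$ and $\Gamma_{t,t+1}$ \textit{principal}. Before rescaling, $A_{ts}$, $D\Theta_{st}$ and $\varepsilon e^{-\nu k}\Gamma_{ts}$ are moderate. Rescaling multiplies their $j$-th derivatives by $h^j$. Therefore
\begin{equation}\label{slow}
|A_{ts}|_j+|\Gamma_{ts}|_j+|D\Theta_{st}|_j\le e^{-\eta Kj/2},\qquad1\le j\le4K.
\end{equation}

Our initial perturbation will be supported in the ball of radius $R:=e^{\eta K/8}$ about the origin. While the policies are regular, one iteration enlarges this radius by $O(K^{-8}/h)$, since reference trajectories that miss the support are unchanged. The same is true for $\mathcal L_k$. Thus all perturbations below are supported in $\Omega$.

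\step{3}{Norms adapted to the cycle}
Define norms on $\R^n$ and $\R^m$ by
\[
|y|_*:=|\langle\xi,y\rangle|+\frac{|y|}K,\qquad |u|_{(0)}:=|\langle\gamma_0',u\rangle|+\frac{|u|}{\sqrt K},\qquad|u|_{(t)}:=|\langle\gamma_t',u\rangle|+\frac{|u|}K\quad(t\ge1).
\]
Let $[F]_{t,q}$ be the supremum of $|D^jF(x)[y_1,\dots,y_j]|_{(t)}$ over all $x$, $0\le j\le q$ and $|y_i|_*\le1$. For $q\geq1$, it is equivalent to $\|F\|_{C^q}$ up to factors $e^{o(K)q}$.

For $q\le4K$, composition with $\Theta_{st}$ multiplies $[\,\cdot\,]_{t,q}$ by at most $1+o(1)$. Indeed, the partition into singletons in \eqref{FdB} contributes a factor $(1+O(K^{-3}))^j$. There are at most $j^{2\ell}$ partitions with $j-\ell$ blocks, and by \eqref{slow} each contributes at most $2(2K^2e^{-\eta K/2})^\ell$. Likewise, the terms of Leibniz's rule in which a coefficient is differentiated have a negligible sum.

Since $\langle\gamma_{T-1},S_{T-1,0}u\rangle=\langle\gamma_0',u\rangle$ and $\alpha|\tilde B_t\gamma_t'|_*=c_t+o(1)$, \eqref{coef} now shows the following. The $[\,\cdot\,]_{t,q-1}$-norm of the principal term of $(\mathcal L_kw)_t$ is at most
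\[
(c_t+o(1))\,a_k[w_{t+1}]_{t+1,q}\quad\text{if }t\le T-2,\qquad (\alpha+o(1))[w_0]_{0,q}\quad\text{if }t=T-1.
\]
Every other term is at most $CK[w_s]_{s,q}$ in the first sum of \eqref{lin}, and at most $CKa_k[w_s]_{s,q}$ in the second.

Choose positive constants $b,\beta_0,\dots,\beta_T$ with $\beta_0=\beta_T=1$ and $b\,e^{\nu t/T}\beta_t=c_t\beta_{t+1}$ for $0\le t\le T-1$. Multiplying these equations determines $b$. Set
\[
\sigma_{k,t}:=\beta_ta_k^{-t/T}\prod_{i=k}^{K-1}\big(b\,a_i^\theta\big)^{-1},\qquad q_k:=3(K-k)+2,\qquad\|w\|_{(k)}:=\max_t\frac{[w_t]_{t,q_k}}{\sigma_{k,t}}.
\]
Direct substitution gives
\begin{equation}\label{scales}
\sigma_{k+1,t}=c_ta_k\sigma_{k,t+1}\ \ (t\le T-2),\qquad\sigma_{k+1,T-1}=\alpha\sigma_{k,0},\qquad\frac{\sigma_{k,s}}{\sigma_{k+1,t}}\le Ca_k^{(t-s-T+1)/T}.
\end{equation}
In these norms, every nonprincipal term therefore carries a factor $O(Ka_k^{-1/T})$, which is negligible. We conclude that
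\begin{equation}\label{stab}
\|\mathcal L_kw\|_{(k+1)}\le(1+o(1))\|w\|_{(k)}.
\end{equation}

\step{4}{The nonlinear remainder}
Let $k<K$ and $\|w\|_{(k)}\le C$. We claim that $\bar\psi^k+w$ is regular and that
\begin{equation}\label{rem}
\big\|(\bar\psi^k+w)^+-\bar\psi^{k+1}-\mathcal L_kw\big\|_{(k+1)}\quad\text{is negligible.}
\end{equation}
Write $q=q_k$, $\omega_s:=\|w_s\|_{C^q}$ and $\omega:=\max_s\omega_s$, which we may assume positive. We have $\omega_s\le e^{o(K)q}\sigma_{k,s}$. Also, $\sigma_{k,s}\le C(be^{\theta\eta K})^{-(K-k)}$ and $q\le5(K-k)$. Hence $e^{o(K)q}\omega$ is negligible. In particular, the policy is regular.

Consider $\bar\psi^k+\varsigma w/\omega$ for $0\le\varsigma\le\omega$, and regard all associated maps as functions of $(x,\varsigma)$. The maps $V$, $Y_t$ and $e$, as well as the inverse of $(x,\varsigma)\mapsto(Y_t,\varsigma)$, are moderate up to order $q$.

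By \eqref{H}, $H_t$ is a polynomial in the bounded factors $Q$, $\partial_vP_s$, $D\bar\psi^k_s(Y_s)$ and $\varsigma Dw_s(Y_s)/\omega$, with $s>t$. Because of the rescaling, differentiating any of the first three produces a factor $h$. Put $\omega':=\max_{s>t}\omega_s$, with $\omega'=0$ if $t=T-1$. Then, for $1\le j\le q-1$,
\[
|H_t|_j\le(h+\omega'/\omega)\,e^{o(K)j}.
\]
Since $|e|\le Ca_k$ on $2\Omega$ and $a_kh\le1$, the derivatives of $G_t$ of these orders are bounded on $\Omega$ by $(1+a_k\omega'/\omega)e^{o(K)j}$. By Taylor's formula in $\varsigma$ and \eqref{scales}, the $C^{q-3}$ norm of the $t$-th component in \eqref{rem} is at most
\[
e^{o(K)q}\,\omega\,(\omega+a_k\omega')\le e^{o(K)q}\,\omega\,\sigma_{k+1,t}.
\]
As $q-3=q_{k+1}$, this proves \eqref{rem}.

\step{5}{Wave packets}
Fix a function $\chi$ supported in the unit ball, equal to $1$ near the origin, and such that $|\chi|_j\le C^{j+1}(j!)^2$. Let
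\[
\Psi_\phi(y):=\chi(y/R)\sin(\langle\xi,y\rangle+\phi),\qquad u:=\frac{2\tilde B_0^\top\xi}{|\tilde B_0^\top\xi|^2}.
\]
Since $c_0>0$, the vector $u$ is well defined and $\langle\gamma_0',u\rangle\ne0$. Let $t_k\in\{0,\dots,T-1\}$ be congruent to $-k$ modulo $T$. We define $p^k$ to have a single nonzero component,
\[
p^k_{t_k}(x):=\sigma_{k,t_k}\,u_k\,\Psi_{\phi_k}\big(U_k(x-z_k)\big),
\]
starting from $u_0=u$, $\phi_0=0$, $U_0=I$ and $z_0=0$. With $s=t_k$ and $t=t_{k+1}$, set $z_{k+1}:=\Theta_{st}^{-1}(z_k)$, $U_{k+1}:=U_kD\Theta_{st}(z_{k+1})$, and
\[
(\phi_{k+1},u_{k+1}):=\begin{cases}
\big(\phi_k,\ \alpha^{-1}A_{T-1,0}(z_{k+1})u_k\big)&\text{if }s=0,\\[2pt]
\big(\phi_k+\frac\pi2,\ c_t^{-1}\Gamma_{t,t+1}(z_{k+1})[u_k\xi^\top U_k]\big)&\text{if }s\ge1.
\end{cases}
\]
By \eqref{coef}, $U_k=I+O(K^{-3})$. Up to errors $O(K^{-3})|u_k|$, the vector $u_{k+1}$ equals $-S_{T-1,0}u_k$ in the first case and $-\alpha c_t^{-1}\langle\gamma_s,u_k\rangle\tilde B_t^\top\xi$ in the second. In both cases,
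\[
\langle\gamma_t',u_{k+1}\rangle=\pm\langle\gamma_s',u_k\rangle+O(K^{-3})|u_k|,
\]
with a sign that depends only on $s$. The first case never occurs twice in a row, so induction shows that the $u_k$ are bounded. Since $4T$ divides $K$,
\begin{equation}\label{end}
t_K=0,\qquad\phi_K\in2\pi\mathbb Z,\qquad u_K=u+O(K^{-2}).
\end{equation}

Derivatives of the sine along vectors with $|y|_*\le1$ are bounded by $1$. At orders up to $4K$, the terms with $i\ge1$ derivatives on the cutoff add up to at most $\sum_i(CK^4/R)^i$, which is negligible. Hence $\|p^k\|_{(k)}\le C$.

By \eqref{scales}, $p^{k+1}$ is obtained from the principal term of $\mathcal L_kp^k$ by three changes. We freeze the coefficient at $z_{k+1}$, replace $\Theta_{st}$ by its affine approximation there, and drop the derivative of the cutoff. Both supports lie within distance $2R$ of $z_{k+1}$. On that ball, by \eqref{slow}, the coefficient and $D\Theta_{st}$ change by $O(Re^{-\eta K/2})$, and $\Theta_{st}$ changes by $O(R^2e^{-\eta K/2})=O(e^{-\eta K/4})$. The expansions of Step 3 thus show that $\|\mathcal L_kp^k-p^{k+1}\|_{(k+1)}$ is negligible.

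Now start the iteration at $\psi^0:=\bar\psi^0+p^0$, and put $w^k:=\psi^k-\bar\psi^k$. As long as $\|w^k-p^k\|_{(k)}\le1$ and $k<K$, \eqref{stab} and \eqref{rem} give
\[
\|w^{k+1}-p^{k+1}\|_{(k+1)}\le(1+o(1))\|w^k-p^k\|_{(k)}+Ce^{-cK}.
\]
By induction, $\|w^k-p^k\|_{(k)}\le CKe^{o(K)-cK}$ for all $k\le K$. In particular, $\psi^0,\dots,\psi^{K-1}$ are regular and $\psi^K$ is smooth. Since $\sigma_{K,0}=1$, \eqref{end} shows that $w^K$ is uniformly bounded and that
\begin{equation}\label{limit}
w_0^K(z_K+y)\to u\sin\langle\xi,y\rangle\ \text{ in }C^2_{\rm loc},\qquad\|w_t^K\|_{C^2}\to0\quad(t\ge1).
\end{equation}

\step{6}{Size of the initial policy}
In the original variables, $\psi^0=\varepsilon\gamma/\lambda+hp^0(\cdot/h)$, and
\[
|hp^0(\cdot/h)|_j\le\sigma_{0,0}\,C^{j+1}(j!)^2h^{-j},\qquad h^{-j}\le\exp\Big(\kappa'j^2+\frac{\log^2h}{4\kappa'}\Big).
\]
Moreover,
\[
\log\sigma_{0,0}=-\theta\Big(\frac\nu2+\eta\Big)K^2+O(K),\qquad\log\frac1h=(\nu+\eta)K+O(\log K).
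\]
By \eqref{eta}, $\|\psi^0\|_{\kappa''}\to0$ for every $\kappa''>\kappa'$. By \eqref{transfer}, $\|\varphi^0-\hat\varphi\|_\kappa\to0$.

\step{7}{A fold}
Let $Y:=Y_{T-1}$ and $g:=g_{T-1}$ be the rescaled maps associated with $\psi^K$. The map $g$ is the rescaling of $\nabla_{v_{T-1}}\hat{\mathcal C}(\cdot,V)$, and $\nabla_v\hat{\mathcal C}(\cdot,0)=0$. Also, $\partial_{v_0}P_{T-1}(0,0)=\tilde B_0$, because $P_{T-1}=P_1$ when $v_1=\dots=v_{T-1}=0$. Hence \eqref{limit} gives, in $C^2_{\rm loc}$,
\begin{align*}
Y(z_K+y)-Y(z_K)&\to Z(y):=y+\tilde B_0u\sin\langle\xi,y\rangle,\\
g(z_K+y)-g(z_K)&\to S_{T-1,0}\,u\sin\langle\xi,y\rangle .
\end{align*}
Here $S_{T-1,0}u\neq0$, since its inner product with $\gamma_{T-1}$ is $\langle\gamma_0',u\rangle$.

As $\langle\xi,\tilde B_0u\rangle=2$, we can write $y=y'+\frac\vartheta2\tilde B_0u$ with $y'\perp\xi$ and $\vartheta=\langle\xi,y\rangle$. In these coordinates,
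\[
Z(y',\vartheta)=(y',\vartheta+2\sin\vartheta).
\]
The function $\vartheta+2\sin\vartheta$ has a nondegenerate local maximum at $\vartheta_0=2\pi/3$. It takes the same value at exactly one other point $\vartheta_1\in(4\pi/3,8\pi/3)$. That point is not critical, and $\sin\vartheta_1\neq\sin\vartheta_0$.

This picture persists for large $K$. Indeed, $Y-\bar Y^K_{T-1}$ is uniformly bounded and $D\bar Y^K_{T-1}=I+o(1)$. Thus all preimages of points near $Y(z_K)+Z(0,\vartheta_0)$ lie within a bounded distance of $z_K$. In that region, we take $\vartheta$ and the $y'$-component of $Y-Y(z_K)$ as coordinates. The remaining component is then $C^2$-close to $\vartheta+2\sin\vartheta$, and its local maximum values form a hypersurface $\Sigma$. Points just above $\Sigma$ have one preimage, near $\vartheta_1$. Points just below $\Sigma$ have two more, near $\vartheta_0$, and $\det DY$ tends to zero at these two as the point approaches $\Sigma$.

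By (i) and the change-of-variables formula, the law of $Y$ has a positive density near $\Sigma$. The conditional expectation in \eqref{grad} is there, almost everywhere, the average of $g$ over the preimages, weighted by the density of $\mu$ divided by $|\det DY|$. This average is continuous off $\Sigma$. Its limit from above is the value of $g$ at the noncritical preimage, and its limit from below is the value at the fold. At $y'=0$, the difference between these limits tends to
\[
S_{T-1,0}\,u\,(\sin\vartheta_1-\sin\vartheta_0)\neq0.
\]
Therefore $[\nabla\mathcal J(\varphi^K)]_{T-1}$ has a jump and no continuous version. Since $\varphi^K$ is smooth, the same holds for $\varphi^{K+1}_{T-1}$. \qed

\subsection{Proof of Theorem \ref{Frozen}}
The frozen iteration is \eqref{normal} with $D\psi_s^0$ in place of $D\psi_s$ in \eqref{H}. We still have $H=Q(x,0)+O(\delta)$, so \eqref{decay} holds. Choose $\rho_1>\rho$ and $\tau>0$ satisfying the second condition in \eqref{param}. Take $\kappa=1$, and replace \eqref{M} by
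\[
N(j)=M_t^k(j):=e^{j^2+\tau k(j-2)_+}.
\]
If $\|\psi^0\|_{C^{l+1}}\le1$, then $D\psi_s^0\preceq N$ at orders $j\le l$. Step 4 of Section \ref{SecConv} now gives $H_t\preceq N$ and $G_t\preceq N$ at these orders. This proves \eqref{tame} for $j\le l$, and by the last assertions of Lemma \ref{Calc} the constants do not depend on $l$.

We fix $\delta$ and $J$ as before, and then choose $l\ge2J$ as large as Step 6 requires. Steps 5 and 6 use only orders up to $l$. They give the result with $r'=l+1$. \qed

\subsection{Proof of Theorem \ref{Cont}}
Suppose that $\partial_tF+DF\,b+a=0$ on $[0,1]\times\R^n$. Differentiating $j\ge1$ times and integrating along characteristics gives
\begin{equation}\label{transport}
|F_t|_j\le|F_1|_j+\int_t^1\Big(|a_s|_j+\sum_{i=1}^j\binom ji|b_s|_i\,|F_s|_{j+1-i}\Big)ds .
\end{equation}

\step{1}{A normal form}
Let $Z_t(x)$ be the final state reached from $(t,x)$ under $\hat\varphi$. It solves the transport equation with $a=0$, $b_t=f_t(\cdot,\hat\varphi_t)$ and $Z_1=\id$. By \eqref{transport} and Gronwall's lemma, the numbers $z_j:=\sup_te^{-j|b|_1(1-t)}|Z_t|_j$ satisfy $z_1\le1$ and $z_j\le\sum_{i=2}^jj^i|b|_iz_{j+1-i}$ for $j\ge2$. Iterating bounds $z_j$ by at most $2^j$ terms $j^{2j}\prod|b|_i$ with $\sum(i-1)=j-1$. Thus $Z_t$ has order zero, uniformly in $t$. So do $Z_t^{-1}$, which is Lipschitz, and $\mathcal V_t^{\hat\varphi}$.

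Take $Z_t(x)$ as the state and $v=u-\hat\varphi_t(x)$ as the control. Denote the policy by $\psi$ and the drift by $\tilde f_t$ in these variables, so that $\tilde f_t(\cdot,0)=0$. In the same variables, let
\[
\mathsf A_t(\cdot,v):=\mathsf H_t\big(\cdot,\hat\varphi_t+v,\nabla\mathcal V_t^{\hat\varphi}\big)-\mathsf H_t\big(\cdot,\hat\varphi_t,\nabla\mathcal V_t^{\hat\varphi}\big).
\]
The maps $\tilde f_t$ and $\mathsf A_t$ have order zero, and $\mathsf A_t$ and $\nabla_v\mathsf A_t$ vanish at $v=0$. The difference $F:=\mathcal V^\varphi-\mathcal V^{\hat\varphi}$ solves the transport equation with $F_1=0$, $b=\tilde f(\cdot,\psi)$ and $a=\mathsf A(\cdot,\psi)$. The iteration becomes
\[
\psi^+=\psi-\alpha G,\qquad G=\nabla_v\mathsf A(\cdot,\psi)+\partial_v\tilde f(\cdot,\psi)^\top\nabla F.
\]
If $\|\psi\|_{C^1}\le\delta$, then $|b|_1\le C\delta$ and $|F|_1\le C|a|_1\le C\delta|\psi|_0$. Hence $|G|_0\le C|\psi|_0$ and $|\psi^+|_0\le(\rho+C\delta)|\psi|_0$. This replaces \eqref{decay}, with residual $e=\psi$.

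\step{2}{Estimate of the gradient}
Use \eqref{param} and \eqref{M} with $\theta=1$ and $d_{k,t}=k$, and take $N'(j)=N(j+1)$. The proof of \eqref{gain} is unchanged. Assume \eqref{ind}. Then $b\preceq N$. Since all first derivatives of $\mathsf A_t$ vanish at $v=0$, we can write $\nabla a=H^\top\psi$ with $H$ bounded and $H\preceq N'$. By Lemma \ref{Calc}(c), $\nabla a\preceq N''$. Also, $|F|_1\le C\rho_1^k$, and $|F|_2\le C$ by \eqref{transport}.

Apply \eqref{transport} at order $j+1$, with $j\ge2$. By Gronwall's lemma, the term $i=1$ costs a factor $e^{C\delta j}$. The source and the terms $i=j$ and $i=j+1$ are at most $Ce^{c\delta j}N''(j)$. For $2\le i\le j-1$, put $\ell=\min\{i-1,j-i\}\ge1$. Then \eqref{convex} gives
\[
\binom{j+1}{i}N(i)N''(j+1-i)\le C(j+1)^{\ell+1}e^{-\kappa(j-1)\ell}N''(j).
\]
Consequently, for a suitable $c'$, the numbers $h_j:=|F|_{j+1}/(e^{c'\delta j}N''(j))$ satisfy
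\[
h_j\le C+Cj^2e^{(c\delta-\kappa)j}\max_{p<j}h_p .
\]
For small $\delta$ they are bounded, uniformly in $k$. Thus $\nabla F\preceq N''$ and $G\preceq N''$, and \eqref{tame} follows as before. Steps 5 and 6 of Section \ref{SecConv} then give $|\psi^k|_0\to0$ and $\|G^k\|_{C^r}\le C\bar\rho^{\,k}$, which proves the theorem. \qed

\begin{thebibliography}{99}

\bibitem{BEL}
P. L. Bartlett, S. N. Evans and P. M. Long, Representing smooth functions as compositions of near-identity functions with implications for deep network optimization, arXiv:1804.05012 (2018).

\bibitem{BV}
N. B\"auerle and A. Vasileiadis, Markov decision processes of the third kind: learning distributions by policy gradient descent, arXiv:2602.06567 (2026).

\bibitem{DG}
A. Dom\'inguez Corella and D. Gonz\'alez-S\'anchez, A first-order condition for discrete-time distribution steering, arXiv:2508.21026 (2025).

\bibitem{DR}
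J. Duchon and R. Robert, Global vortex sheet solutions of Euler equations in the plane, J. Differential Equations {\bf 73} (1988), 215--224.

\bibitem{Fazel}
M. Fazel, R. Ge, S. Kakade and M. Mesbahi, Global convergence of policy gradient methods for the linear quadratic regulator, Proc. 35th Int. Conf. on Machine Learning, 2018, pp. 1467--1476.

\bibitem{Grenier}
E. Grenier, On the nonlinear instability of Euler and Prandtl equations, Comm. Pure Appl. Math. {\bf 53} (2000), 1067--1091.

\bibitem{Kolmogorov}
A. N. Kolmogorov, On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval, Amer. Math. Soc. Translation, no. 4, 1949.

\bibitem{Komatsu}
H. Komatsu, The implicit function theorem for ultradifferentiable mappings, Proc. Japan Acad. Ser. A Math. Sci. {\bf 55} (1979), 69--72.

\bibitem{Lax}
P. D. Lax, Asymptotic solutions of oscillatory initial value problems, Duke Math. J. {\bf 24} (1957), 627--646.

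\bibitem{Moser}
J. Moser, A new technique for the construction of solutions of nonlinear differential equations, Proc. Nat. Acad. Sci. U.S.A. {\bf 47} (1961), 1824--1831.

\bibitem{RSZ}
C. Reisinger, W. Stockinger and Y. Zhang, Linear convergence of a policy gradient method for some finite horizon continuous time control problems, SIAM J. Control Optim. {\bf 61} (2023), 3526--3558. Numbering as in arXiv:2203.11758.

\bibitem{Silver}
D. Silver, G. Lever, N. Heess, T. Degris, D. Wierstra and M. Riedmiller, Deterministic policy gradient algorithms, Proc. 31st Int. Conf. on Machine Learning, 2014, pp. 387--395.

\end{thebibliography}
\end{document}
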